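\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\fGIG}{\mathrm{fGIG}}
\newcommand{\calT}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathcal R}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\mathrm d}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The extended free Matsumoto--Yor property with operator parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nasu and Sakuma showed that a two-parameter Matsumoto--Yor map preserves the freeness of suitable pairs of free generalized inverse Gaussian (GIG) variables. We extend their theorem to freeness with amalgamation over an arbitrary tracial von Neumann algebra $\B$. The two scale parameters become positive operators, which need not commute. The $\B$-valued free GIG laws are defined by their conjugate variables. We prove that they are unique, and that they exist whenever the parameters are bounded and invertible. We also prove a converse. If the two parameters of the map are distinct, these laws give the only $\B$-free pairs of bounded, positive invertible elements with finite free Fisher information relative to $\B$ whose image is again $\B$-free. In the converse, the scale parameters are obtained as positive nonsingular elements of $L^1(\B)$.
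\end{abstract}

\section{Introduction}

\citet{MY} found a rational map which preserves the independence of a generalized inverse Gaussian (GIG) variable and a gamma variable. A deformation with two parameters $\alpha,\beta$, in which both variables are GIG, arises from discrete KdV dynamics \citep{CS} and from Yang--Baxter maps \citep{SU}. \citet{LW} established it for random matrices, where the laws depend on two arbitrary positive definite matrices $\gamma_1,\gamma_2$. \citet{LPW} proved the matrix converse for positive, twice differentiable densities. In free probability, the original property and its regression characterizations were studied by \citet{Szp} and \citet{Swieca}. The two-parameter property is the main theorem of \citet{NS}. In these free results, $\gamma_1$ and $\gamma_2$ are numbers.

We prove the two-parameter property when $\gamma_1,\gamma_2$ are positive operators from an arbitrary tracial von Neumann algebra $\B$, with freeness over $\B$ in place of freeness. This is the free counterpart of the full matrix theorem. The case $\B=\C$ is the theorem of \citet{NS}. For $\alpha\ne\beta$, we also show that the property characterizes the $\B$-valued free GIG laws, with parameters in $L^1(\B)$, among positive invertible elements of finite free Fisher information relative to $\B$.

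The argument of \citet{NS} rests on orthogonal invariance of the matrix laws, which fails for nonscalar parameters. We use the conjugate variables of \citet{Voi} instead. The main step is to show that the GIG form of a conjugate variable determines the distribution over every base algebra. Applied over the algebra generated by $\B$ and one output, this gives freeness of the outputs. Random matrices appear only in the last section, where we construct the laws for bounded invertible parameters.

\section{The freeness-preserving property over a subalgebra}

Let $\M$ be a von Neumann algebra with unit $I$ and a faithful normal tracial state $\tau$. Let $\B$ be a unital von Neumann subalgebra, with trace-preserving conditional expectation $E$. For self-adjoint $X\in\M$, put $\M_X=W^*(\B,X)$ and write $E_X$ for the expectation onto $\M_X$. The $\B$-distribution of $X$ is the family of moments $E[Xb_1X\cdots b_nX]$ with $b_j\in\B$. Unbounded operators are multiplied in the $*$-algebra $\widetilde\M$ of affiliated operators, which contains $L^1(\M)$. ``Positive invertible'' always refers to a bounded element with bounded inverse.

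Following \citet{Voi}, we call $\xi\in L^1(\M_X)$ the conjugate variable $J(X:\B)$ if
\begin{equation}\label{eq:conj}
 \tau(\xi\, b_0Xb_1\cdots Xb_n)
 =\sum_{j=1}^n\tau(b_0X\cdots Xb_{j-1})\,\tau(b_jX\cdots Xb_n)
\end{equation}
for all $n\ge0$ and $b_0,\dots,b_n\in\B$. If it exists, it is unique and self-adjoint. If it lies in $L^2$, then $X$ has finite free Fisher information relative to $\B$.

Let $\mathcal P(\B)$ be the set of positive elements of $L^1(\B)$ with trivial kernel. For $\kappa\in\mathbb R$ and $p,q\in\mathcal P(\B)$, write $X\sim\fGIG_\B(\kappa,p,q)$ if $X$ is positive invertible and
\begin{equation}\label{eq:fgig}
 J(X:\B)=p-X^{-1}qX^{-1}+(1-\kappa)X^{-1}.
\end{equation}
The right side is the gradient of $\tau(pX+qX^{-1}+(1-\kappa)\log X)$. Our first result justifies the notation.

\begin{theorem}\label{thm:laws}
Let $\kappa\in\mathbb R$ and $p,q\in\mathcal P(\B)$.
\begin{enumerate}
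\item[(i)] All elements $X\sim\fGIG_\B(\kappa,p,q)$, in any tracial extensions of $(\B,\tau)$, have the same $\B$-distribution.
\item[(ii)] If $p,q$ are positive invertible, such an element exists in some tracial extension. For $\B=\C$, its distribution is the usual free GIG law $\fGIG(\kappa,p,q)$.
\end{enumerate}
\end{theorem}

For $\alpha,\beta>0$ and positive invertible $X,Y$, set $S=\alpha X+Y$ and $T=\beta X+Y$. The map of \citet{LPW} and \citet{NS} is $\calT_{\alpha,\beta}(X,Y)=(U,V)$, where
\begin{equation}\label{eq:map}
 U=\frac\beta\alpha Y^{-1}+\Bigl(1-\frac\beta\alpha\Bigr)S^{-1}=S^{-1}TY^{-1},\qquad
 V=X^{-1}+(\beta-\alpha)S^{-1}=S^{-1}TX^{-1}.
\end{equation}
Both outputs are positive invertible, because $S^{-1}\le Y^{-1}$ and $\alpha S^{-1}\le X^{-1}$. The product forms give
\begin{equation}\label{eq:identities}
 UY=VX,\qquad U^{-1}+\beta V^{-1}=S.
\end{equation}

\begin{theorem}\label{thm:main}
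Let $\lambda\in\mathbb R$, $\alpha,\beta>0$ and $\gamma_1,\gamma_2\in\mathcal P(\B)$. If $X,Y$ are free over $\B$ and
\begin{equation}\label{eq:input}
 X\sim\fGIG_\B(-\lambda,\alpha\gamma_1,\gamma_2),\qquad
 Y\sim\fGIG_\B(\lambda,\gamma_1,\beta\gamma_2),
\end{equation}
then $(U,V)=\calT_{\alpha,\beta}(X,Y)$ are free over $\B$ and
\begin{equation}\label{eq:output}
 U\sim\fGIG_\B(-\lambda,\alpha\gamma_2,\gamma_1),\qquad
 V\sim\fGIG_\B(\lambda,\gamma_2,\beta\gamma_1).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:converse}
Let $\alpha,\beta>0$ be distinct. Let $X,Y$ be positive invertible and free over $\B$, each with finite free Fisher information relative to $\B$. Then $(U,V)=\calT_{\alpha,\beta}(X,Y)$ are free over $\B$ if and only if \eqref{eq:input} holds for some $\lambda\in\mathbb R$ and $\gamma_1,\gamma_2\in\mathcal P(\B)$.
\end{theorem}

\begin{remark}
If $\B$ is finite-dimensional, every element of $\mathcal P(\B)$ is positive invertible, so every parameter in Theorem~\ref{thm:converse} occurs. For general $\B$, we do not determine which unbounded or noninvertible parameters occur.

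The Fisher information assumption cannot simply be omitted. Take a pair as in the scalar theorem, in an algebra $\mathcal A$, and regard it as a pair in $\B\bar\otimes\mathcal A$. The inputs are free over $\B$, and so are the outputs. If $b\in\B$ is not a scalar, the relation $bX=Xb$ excludes a conjugate variable, by Lemma~\ref{lem:calculus}(a) below.
\end{remark}

\section{Proof by conjugate variables}

Let $\R(\B,X)$ be the smallest subalgebra of $\M$ which contains $\B$ and $X$ and is closed under taking inverses that exist in $\M$. It is a $*$-algebra, and a derivation on it is determined by its values on $\B$ and $X$. For tensors we use the notation
\[
 A(P\otimes Q)C=AP\otimes QC,\qquad (P\otimes Q)\#(A\otimes C)=PA\otimes CQ.
\]
A self-adjoint pair $(Z_1,Z_2)$ has the conjugate system $(\xi_1,\xi_2)$ if $\xi_1=J(Z_1:\M_{Z_2})$ and $\xi_2=J(Z_2:\M_{Z_1})$.

The rules in the first lemma are essentially known; see \citet{Voi}, \citet[Section~4.3]{NSS}, and \citet{MSW} for the argument that $\partial$ is well defined. We prove them in the form needed here.

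\begin{lemma}\label{lem:calculus}
Suppose that $\xi=J(X:\B)$ exists, and put $\R=\R(\B,X)$.
\begin{enumerate}
\item[(a)] There is a derivation $\partial:\R\to\R\otimes\R$ with $\partial\B=0$ and $\partial X=I\otimes I$. For $P\in\R$,
\begin{equation}\label{eq:SD}
 \tau(\xi P)=(\tau\otimes\tau)(\partial P),\qquad E[\xi P]=(\tau\otimes E)(\partial P).
\end{equation}
\item[(b)] If $X$ is invertible, then $J(X^{-1}:\B)=2X-X\xi X$. If $k\in\B$ is invertible, then $J(kXk^*:\B)=(k^*)^{-1}\xi k^{-1}$.
\item[(c)] If $X$ is free over $\B$ from a von Neumann algebra $\mathcal C\supset\B$, then $J(X:\mathcal C)=\xi$.
\item[(d)] If $(Z_1,Z_2)$ has the conjugate system $(\xi_1,\xi_2)$ and $t\in\mathbb R$, then $(Z_1+tZ_2,Z_2)$ has the conjugate system $(\xi_1,\xi_2-t\xi_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Give $\M\oplus(\M\bar\otimes\M)$ the product $(P,\omega)(Q,\omega')=(PQ,\omega Q+P\omega')$. Let $\mathcal G$ be the norm-closed subalgebra generated by $(X,I\otimes I)$ and all $(b,0)$ with $b\in\B$. By \eqref{eq:conj}, $\tau(\xi P)=(\tau\otimes\tau)(\omega)$ on $\mathcal G$. If $(0,\omega)\in\mathcal G$, then $(\tau\otimes\tau)(A\omega C)=0$ for all $A,C\in\B\langle X\rangle$, so $\omega=0$. Thus $\mathcal G$ is the graph of a derivation $\partial$.

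The domain of $\partial$ is a $*$-algebra, and $\partial(P^*)$ is obtained from $\partial P$ by $A\otimes C\mapsto C^*\otimes A^*$. Since
\begin{equation}\label{eq:powers}
 \|\partial(Q^n)\|\le n\|Q\|^{n-1}\|\partial Q\|,
\end{equation}
the Neumann series of $Q$ converges in $\mathcal G$ when $\|Q\|<1$. Together with $P^{-1}=(P^*P)^{-1}P^*$, this shows that the domain contains $\R$. The formula $\partial(P^{-1})=-P^{-1}(\partial P)P^{-1}$ gives $\partial\R\subset\R\otimes\R$. The second identity in \eqref{eq:SD} is the first one applied to $Pb$ for $b\in\B$.

(b) The derivation $P\mapsto-\partial P\#(X\otimes X)$ sends $X^{-1}$ to $I\otimes I$. Applying \eqref{eq:SD} to $XPX$ gives
\[
 -(\tau\otimes\tau)\bigl(\partial P\#(X\otimes X)\bigr)=2\tau(XP)-\tau(\xi XPX).
\]
For $kXk^*$, use $\partial P\#(k^{-1}\otimes(k^*)^{-1})$ and apply \eqref{eq:SD} to $k^{-1}P(k^*)^{-1}$.

(c) Call a word reduced if it is an alternating product of $E$-centered polynomials in $X$ over $\B$ and $E$-centered elements of $\mathcal C$, with at least one factor of the latter kind. Modulo polynomials over $\B$, such words span the polynomials over $\mathcal C$. By freeness, $E_X$ vanishes on reduced words. Hence the left side of \eqref{eq:conj} vanishes on them. So does the right side: each of its terms has a factor $\tau(WP)$ with $W$ reduced and $P\in\M_X$.

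(d) Let $\partial_1,\partial_2$ be the derivations given by (a). Then $\partial_1$ and $\partial_2-t\partial_1$ take the required values on the new pair. This proves \eqref{eq:conj} when the coefficients are polynomials in the other variable. It extends to the generated von Neumann algebra, as both sides are normal in each coefficient.
\end{proof}

By (b), if $X\sim\fGIG_\B(\kappa,p,q)$ and $k\in\B$ is invertible, then
\begin{equation}\label{eq:scaling}
 X^{-1}\sim\fGIG_\B(-\kappa,q,p),\qquad
 kXk^*\sim\fGIG_\B\bigl(\kappa,(k^*)^{-1}pk^{-1},kqk^*\bigr).
\end{equation}
Taking $P=X$ in \eqref{eq:SD} gives
\begin{equation}\label{eq:first}
 pE[X]-E[X^{-1}]q=\kappa I.
\end{equation}
The congruence with $k=E[X^{-1}]^{1/2}$ therefore leads to the normalization
\begin{equation}\label{eq:normal}
 E[X^{-1}]=I,\qquad pE[X]=q+\kappa I.
\end{equation}
Taking adjoints shows that $p$, $q$ and $E[X]$ then commute. These computations use only \eqref{eq:fgig} and self-adjointness of $p,q\in L^1(\B)$.

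Uniqueness will reduce to a scalar equation. Recall that a Pick function is a holomorphic function on the upper half-plane with nonnegative imaginary part. A positive function on $(0,\infty)$ is a complete Bernstein function if it extends holomorphically to $\C\setminus(-\infty,0]$ and the extension is a Pick function. Such functions are nondecreasing. Their class is stable under composition, geometric means, positive pointwise limits, and $\phi(v)\mapsto v/\phi(v)$ \citep[Chapters~6 and~7]{SSV}.

Equations of the following type, and the square-root form of their solutions, are familiar from matrix models with an external field \citep{BG,MS,MMS}. We need to know that no other solution is possible.

\begin{lemma}\label{lem:scalar}
Let $\kappa\le0$ and let $\rho$ be a probability measure on $(0,\infty)$. At most one complete Bernstein function $m$ with $m(y)=O(\sqrt y)$ as $y\to\infty$ satisfies
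\begin{equation}\label{eq:scalar}
 m(y)^2+\kappa m(y)=y\Bigl(1+\int\frac{m(s)-m(y)}{s-y}\,\rho(\dd s)\Bigr),\qquad y>0.
\end{equation}
\end{lemma}

\begin{proof}
The equation extends holomorphically to $\C\setminus(-\infty,0]$. Put
\[
 \Sigma(y)=\kappa+y\int\frac{\rho(\dd s)}{s-y},\qquad
 \Delta(y)=\Sigma(y)^2+4y\Bigl(1+\int\frac{m(s)\,\rho(\dd s)}{s-y}\Bigr).
\]
Then $\Psi=2m+\Sigma$ is a nonconstant Pick function, and \eqref{eq:scalar} says that $\Psi^2=\Delta$. The function $\Delta$ is holomorphic off $[0,\infty)$ and real on $(-\infty,0)$. Dominated convergence gives $\Delta(y)/y\to4$ as $y\to-\infty$, and $\Delta(y)\to\kappa^2$ as $y\uparrow0$.

Consider a component of $\{y<0:\Delta(y)>0\}$. Across it, $\Psi$ extends analytically with real values, and is therefore strictly increasing. The left endpoint is finite and is a zero of $\Delta$. Hence $\Psi>0$ on the component, and its right endpoint cannot be another zero. It follows that this set equals $(-c,0)$ for some $c\ge0$. On $(-\infty,-c)$, the boundary value of $\arg\Psi$ is $\pi/2$, except at isolated points.

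Let $\Phi(y)=\Psi(y)/\sqrt{y+c}$. The bounded harmonic function $\arg\Phi$ has boundary values $0$ on $(-\infty,0)$ and in $[0,\pi]$ on $(0,\infty)$, almost everywhere. Thus $\Phi$ is a Pick function which is analytic and positive on $(-\infty,0)$. Its limit at $-\infty$ is $2$, so its Nevanlinna representation is
\[
 \Phi(y)=2+\int_{[0,\infty)}\frac{\sigma(\dd s)}{s-y}.
\]
There is no atom at $0$, since $y^2\Phi(y)^2=y^2\Delta(y)/(y+c)\to0$ as $y\uparrow0$. The functions $m$ and $\sqrt{y+c}$ are real analytic on $(0,\infty)$, so Stieltjes inversion gives $\sigma(\dd s)=s(s+c)^{-1/2}\rho(\dd s)$. Consequently
\begin{equation}\label{eq:solution}
 2m(y)=\sqrt{y+c}\,\Bigl(2+\int\frac{s\,\rho(\dd s)}{\sqrt{s+c}\,(s-y)}\Bigr)-\Sigma(y).
\end{equation}
Moreover,
\begin{equation}\label{eq:c}
 2\sqrt c+\int\sqrt{\frac c{s+c}}\,\rho(\dd s)=|\kappa|.
\end{equation}
For $c>0$, this is the identity $\Psi(0-)=|\kappa|$. For $c=0$, it holds because $\Delta\le0$ forces $\kappa=0$. The left side of \eqref{eq:c} is strictly increasing in $c$. Hence $\kappa$ and $\rho$ determine $c$, and then $m$.
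\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laws}(i)]
We may apply the same inversion and congruence to the two elements being compared. By \eqref{eq:scaling} and \eqref{eq:normal}, we may thus assume that $\kappa\le0$ and that $p,q$ commute. Then $r=pq$ is positive with trivial kernel. Let $\rho$ be its distribution. We use the following observation twice.
\begin{quote}
$(*)$ Let $d\in\widetilde\B$. If $\|\mathbf 1_\Lambda(r)d\|=O(|\Lambda|)$, uniformly over intervals $\Lambda$ in each compact subset of $(0,\infty)$, then $d=0$.
\end{quote}
Indeed, dividing a compact interval $\Lambda$ into $n$ equal parts gives $\|\mathbf 1_\Lambda(r)d\|^2=O(1/n)$.

Let $X\sim\fGIG_\B(\kappa,p,q)$ and $\xi=J(X:\B)$. For $v>0$, put
\[
 R_v=(vX+q)^{-1},\qquad K_v=vXR_v=I-qR_v.
\]
Both belong to $\R(\B,X)$, since $(I+q)^{-1}(vX+q)$ lies in $\B\langle X\rangle$ and has a bounded inverse. We have $\partial R_v=-vR_v\otimes R_v$, and
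\[
 \partial K_v=v(I-K_v)\otimes R_v,\qquad
 \xi K_v=p-vX^{-1}-\bigl(r-v^2-(1-\kappa)v\bigr)R_v.
\]
Set $\phi(v)=v-\kappa+\tau(K_v)$ and $y(v)=v\phi(v)$. For $P\in\R(\B,X)$, equation \eqref{eq:SD} applied to $K_vP$ becomes
\begin{equation}\label{eq:loop}
 \bigl(r-y(v)\bigr)E[R_vP]=pE[P]-vE[X^{-1}P]-(\tau\otimes E)(K_v\,\partial P).
\end{equation}
Here $rR_v\in L^1(\M)$, and $r$ is moved outside $E$ by cutting with its spectral projections.

We first determine the function $y(v)$. If $\nu$ is the distribution of $X^{-1/2}qX^{-1/2}$, then $\tau(K_v)=\int v(v+t)^{-1}\nu(\dd t)$. Thus $\phi$ is a complete Bernstein function, and $v\mapsto y(v)$ is an increasing bijection of $(0,\infty)$. Its inverse $w$ is again a complete Bernstein function \citep[cf.][]{Ando}. To see this, note that $w(y)$ is the fixed point of $v\mapsto\sqrt{yv/\phi(v)}$. This map contracts $|\log v-\log v'|$ by a factor $1/2$, and its iterates starting from $1$ are complete Bernstein functions of $y$. It follows that
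\[
 m(y)=\phi(w(y))=y/w(y)
\]
is a complete Bernstein function. Also $m(y)=O(\sqrt y)$ at infinity, since $\phi(v)=v+O(1)$.

Take $P=I$ and $v=w(y)$ in \eqref{eq:loop}. Then
\[
 p-w(r)E[X^{-1}]=(r-y)E[R_v]+\bigl(w(y)-w(r)\bigr)E[X^{-1}].
\]
Choosing $y\in\Lambda$, we see from $(*)$ that the left side vanishes. Hence $qE[X^{-1}]=m(r)$. Multiplying \eqref{eq:loop} with $P=I$ by $q$ now gives
\[
 (r-y)E[K_v]=v\bigl(m(r)-m(y)\bigr).
\]
If $y$ is not an atom of $\rho$, divide by $r-y$ and take the trace. Since $\tau(K_v)=m(y)-v+\kappa$ and $vm(y)=y$, the result is \eqref{eq:scalar}. By continuity it holds for all $y>0$. Lemma~\ref{lem:scalar} shows that $m$, and hence $y(v)$, depends only on $\kappa$ and $\rho$.

Next we show by induction on $n$ that $E[R_{v_1}b_1\cdots R_{v_n}b_n]$ is the same for any two solutions. The case $n=0$ is trivial. Use \eqref{eq:loop} with $v=v_1$ and $P=b_1R_{v_2}\cdots R_{v_n}b_n$. We have
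\[
 (\tau\otimes E)(K_v\,\partial P)
 =-\sum_{j=2}^nv_j\,\tau(K_vb_1R_{v_2}\cdots b_{j-1}R_{v_j})\,E[R_{v_j}b_j\cdots R_{v_n}b_n].
\]
By traciality and $R_{v_j}K_v=v(R_v-R_{v_j})/(v_j-v)$, this involves only words with fewer than $n$ resolvents; the case $v=v_j$ follows by continuity. The same is true of $E[P]$. Let $d_v$ and $d$ be the differences of $E[R_vP]$ and of $E[X^{-1}P]$ between the two solutions. Then
\[
 \bigl(r-y(v)\bigr)d_v=-vd\qquad(v>0),
\]
where $d_v$ is norm continuous in $v$ and $d$ does not depend on $v$. By $(*)$, $d=0$. Hence $d_v=0$ when $y(v)$ is not an atom of $\rho$, and so for all $v$.

Finally, $vR_v\to X^{-1}$ strongly and boundedly as $v\to\infty$. The $\B$-distribution of $X^{-1}$ is therefore determined, and so is that of $X$.
\end{proof}

\citet{NSS} proved that a finite free Fisher information which is unchanged on enlarging $\B$ implies freeness over $\B$, provided that $\B$ is finite-dimensional. For our laws, uniqueness gives the conclusion for every $\B$.

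\begin{lemma}\label{lem:free}
Let $\B\subset\mathcal C\subset\M$ be von Neumann algebras and let $p,q\in\mathcal P(\B)$. If $X\sim\fGIG_{\mathcal C}(\kappa,p,q)$, then $X\sim\fGIG_\B(\kappa,p,q)$ and $X$ is free from $\mathcal C$ over $\B$.
\end{lemma}

\begin{proof}
The first assertion holds because $J(X:\mathcal C)\in L^1(\M_X)$. Let $X'$ be the copy of $X$ in the amalgamated free product $\M_X*_\B\mathcal C$. By Lemma~\ref{lem:calculus}(c), $X'\sim\fGIG_{\mathcal C}(\kappa,p,q)$. Theorem~\ref{thm:laws}(i), applied over $\mathcal C$, shows that $X$ and $X'$ have the same $\mathcal C$-distribution. Freeness from $\mathcal C$ over $\B$ is a property of that distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At first assume only that $X,Y$ are free over $\B$ and have conjugate variables $\xi=J(X:\B)$ and $g=J(Y:\B)$. By Lemma~\ref{lem:calculus}(c), these form a conjugate system. Put
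\[
 f=2X-X\xi X,\qquad \eta=f+\alpha XgX,\qquad H=H(f,g)=g-(\alpha-\beta)S^{-1}\eta S^{-1}.
\]
By \eqref{eq:map} and \eqref{eq:identities}, we can pass from $(X,Y)$ to $(V^{-1},U^{-1})$ by shears and inversions. Lemma~\ref{lem:calculus}(b) and (d) give the successive conjugate systems:
\begin{equation}\label{eq:chain}
\begin{array}{l@{\qquad}l}
 (X,\,S) & (\xi-\alpha g,\ g),\\[2pt]
 (X^{-1},\,S^{-1}) & (\eta,\ 2S-SgS),\\[2pt]
 (V,\,S^{-1}) & (\eta,\ 2S-SgS+(\alpha-\beta)\eta),\\[2pt]
 (V^{-1},\,S) & (2V-V\eta V,\ H),\\[2pt]
 (V^{-1},\,U^{-1}) & (2V-V\eta V+\beta H,\ H).
\end{array}
\end{equation}

With $Z=Y^{-1}$ and $\mu=1-\lambda$, assumption \eqref{eq:input} reads
\begin{equation}\label{eq:fg}
 f=\gamma_2+\mu X-\alpha X\gamma_1X,\qquad g=\gamma_1+\mu Z-\beta Z\gamma_2Z.
\end{equation}
Put $L=XZ$, so that $SZ=I+\alpha L$ and $SU=I+\beta L$. Then
\begin{align*}
 \eta&=\gamma_2-\alpha\beta L\gamma_2L^*+\mu LS,\\
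 SgS&=S\gamma_1S+\mu(I+\alpha L)S-\beta(I+\alpha L)\gamma_2(I+\alpha L^*),\\
 SgS-(\alpha-\beta)\eta&=S\gamma_1S+\mu(I+\beta L)S-\alpha(I+\beta L)\gamma_2(I+\beta L^*).
\end{align*}
Therefore
\begin{equation}\label{eq:H}
 H=\gamma_1-\alpha U\gamma_2U+\mu U.
\end{equation}
By \eqref{eq:identities}, $VL=U$ and $USV=V+\beta U$. Thus $V\eta V=V\gamma_2V-\alpha\beta U\gamma_2U+\mu(V+\beta U)$, and
\[
 2V-V\eta V+\beta H=\beta\gamma_1-V\gamma_2V+(2-\mu)V.
\]
The last line of \eqref{eq:chain} now says that
\[
 U^{-1}\sim\fGIG_{\M_V}(\lambda,\gamma_1,\alpha\gamma_2),\qquad
 V^{-1}\sim\fGIG_{\M_U}(-\lambda,\beta\gamma_1,\gamma_2).
\]
Lemma~\ref{lem:free} and \eqref{eq:scaling} give freeness over $\B$ and \eqref{eq:output}.
\end{proof}

\begin{remark}
Unless $\gamma_1\gamma_2$ is a scalar, the pair \eqref{eq:input} is not congruent to a pair free from $\B$. Indeed, suppose that $X\sim\fGIG_\B(\kappa,p,q)$ is free from $\B$. Then $E[J(X:\B)]=0$ gives $p-\tau(X^{-1})^2q\in\C I$. Since $X$ is not a scalar, $\tau(X)\tau(X^{-1})>1$, and \eqref{eq:first} forces $p$ and $q$ to be scalars. By \eqref{eq:scaling}, a congruence changes $pq$ only by a similarity.
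\end{remark}

\section{The converse}

If $U,V$ are free over $\B$, the element $H(f,g)$ must be a function of $U$ alone. We shall differentiate this condition while keeping $U$ fixed. As $f$ and $g$ are only square integrable, one leg of each derivative has to be integrated. For a tensor $\omega=\sum\omega'\otimes\omega''$, write
\[
 \omega[A]=\sum\tau(A\omega')\,\omega''.
\]
The next lemma and its proof are due to \citet[Lemma~12]{Dab}. We repeat the argument with coefficients in $\B$.

\begin{lemma}\label{lem:bounded}
Suppose that $\xi=J(X:\B)\in L^2$. Then $D=(\id\otimes\tau)\partial$, and $P\mapsto(\partial P)[A]$ for each $A\in\R(\B,X)$, extend to bounded maps $L^2(\M_X)\to L^1(\M_X)$.
\end{lemma}

\begin{proof}
Put $D'=(\tau\otimes\id)\partial$, so that $(DP)^*=D'(P^*)$. By \eqref{eq:SD},
\begin{equation}\label{eq:parts}
 \tau(\xi AC)=\tau((D'A)C)+\tau(A\,DC).
\end{equation}
The map $(\partial\otimes\id)\partial-(\id\otimes\partial)\partial$ is a derivation vanishing on $\B$ and $X$, hence zero. With \eqref{eq:SD} and \eqref{eq:parts}, this gives
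\[
 \tau(\xi D(AC))-\tau(\xi A\,DC)=\tau((D'D'A)C)=\tau(\xi(D'A)C)-\tau(D'A\,DC).
\]
Thus $\psi(Q)=\tau(\xi Q\xi)-\tau(\xi DQ)$ satisfies $\psi(C^*C)=\|C\xi-DC\|_2^2\ge0$. For $Q=C^*C$, repeated use of the Cauchy--Schwarz inequality gives
\[
 \psi(Q)\le\psi(I)^{1-2^{-n}}\psi(Q^{2^n})^{2^{-n}}.
\]
Letting $n\to\infty$ and using \eqref{eq:powers}, we get $\|C\xi-DC\|_2\le\|\xi\|_2\|C\|$. By \eqref{eq:parts} and the Kaplansky density theorem, $\|D'A\|_1\le\|\xi\|_2\|A\|_2$. Taking adjoints gives the bound for $D$. Finally, $(\partial P)[A]=D'(AP)-(D'A)P$.
\end{proof}

We also need to exclude a quadratic relation with unbounded coefficients, and to recover the positivity of the parameters.

\begin{lemma}\label{lem:relation}
Suppose that $J(X:\B)\in L^2$. If $F\in L^1(\M_X)$ and both $F$ and $XF$ belong to $\widetilde\B+\widetilde\B X$, then $F\in\C I$.
\end{lemma}

\begin{proof}
By continuity, $D(bC)=b\,DC$ and $D(XC)=X\,DC+\tau(C)I$ for all $b\in\B$ and $C\in\M_X$. Let $K=d_0+d_1X$ with $d_0,d_1\in\widetilde\B$. Suppose that $KC$ is bounded and $\tau(C)=0$. Choose projections $e_n\uparrow I$ in $\B$ such that $e_nd_0$ and $e_nd_1$ are bounded. Then $e_nD(KC)=D(e_nKC)=e_nK\,DC$, so $D(KC)=K\,DC$.

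Apply this to $K=F$ and $K=XF$. If $FC$ is bounded and $\tau(C)=0$, then
\[
 \tau(FC)I=D(XFC)-X\,D(FC)=0.
\]
Hence there is $c\in\C$ such that $\tau(FC)=c\,\tau(C)$ whenever $FC$ is bounded. These elements $C$ form a right ideal of $\M_X$ containing projections increasing to $I$. Thus $F=cI$.
\end{proof}

\begin{lemma}\label{lem:positive}
Let $X$ be positive invertible and satisfy \eqref{eq:fgig} with $\kappa\in\mathbb R$ and self-adjoint $p,q\in L^1(\B)$. If $\kappa\ge0$, then $p\in\mathcal P(\B)$. If $\kappa\le0$, then $q\in\mathcal P(\B)$.
\end{lemma}

\begin{proof}
By inversion it suffices to treat $\kappa\ge0$, and by congruence we may assume \eqref{eq:normal}. Let $e=\mathbf 1_{[-n,0]}(p)$. Then $pe$ and $qe=peE[X]-\kappa e$ are bounded and nonpositive. Put
\[
 h=J(X:\B)X-I=pX-X^{-1}q-\kappa I.
\]
By \eqref{eq:SD}, $\tau(hP)=(\tau\otimes\tau)(X\,\partial P)$. The element $P=eh^*e$ lies in $\R(\B,X)$, and $\partial P=e\otimes pe+qeX^{-1}\otimes X^{-1}e$. Hence
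\[
 \|ehe\|_2^2=\tau(Xe)\tau(pe)+\tau(qe)\tau(X^{-1}e)\le0.
\]
So $ehe=0$, and $0=\tau(h\,eXe)=\tau(Xe)\tau(e)$. Thus $e=0$ for every $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Sufficiency is Theorem~\ref{thm:main}. Assume that $U,V$ are free over $\B$. We keep the notation $f,g,H,Z$ from the proof of that theorem; now $f\in L^2(\M_X)$ and $g\in L^2(\M_Y)$. By \eqref{eq:chain}, $H=J(U^{-1}:\M_V)$, and hence $E_UH=J(U^{-1}:\B)$. Lemma~\ref{lem:calculus}(c) gives $H=E_UH\in L^2(\M_U)$.

Let $\R$ be the smallest inverse-closed algebra containing $\B,X,Y$. Let $\partial_X,\partial_Z$ be the derivations of the pair $(X,Z)$. Their existence shows that $X,Y$ are linearly independent. Since $\alpha\ne\beta$, the shears and inversions
\[
 (X,Y)\longmapsto(S/\alpha,Y)\longmapsto(\alpha S^{-1},Z)\longmapsto\Bigl(\frac{\alpha^2}{\alpha-\beta}U,Z\Bigr)
\]
show that $J(Z:\M_U)$ exists in $L^2$. Let $\delta$ be $\alpha-\beta$ times the corresponding derivation. It is defined on $\R$ and vanishes on $\M_U$. By \eqref{eq:map},
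\[
 \delta Z=(\alpha-\beta)I\otimes I,\qquad \delta(S^{-1})=-\beta I\otimes I.
\]
From $\alpha X=S-Y$ we then get
\[
 \Theta:=\delta X=\beta S\otimes X+T\otimes Y=\beta X\otimes S+Y\otimes T.
\]
For polynomials $f_0\in\B\langle X\rangle$ and $g_0\in\B\langle Z\rangle$, the Leibniz rule gives
\begin{equation}\label{eq:derivative}
\begin{aligned}
 \frac{S\,\delta(H(f_0,g_0))\,S}{\alpha-\beta}
 ={}&S(\partial_Zg_0)Y+\alpha T(\partial_Zg_0)X-\partial_Xf_0\#\Theta\\
 &+\beta(S\otimes f_0+f_0\otimes S)-\alpha(T\otimes Yg_0X+Xg_0Y\otimes T).
\end{aligned}
\end{equation}
Apply $[A]$ to both sides, with $A\in\R$, and let $(f_0,g_0)\to(f,g)$ in $L^2$. By Lemma~\ref{lem:bounded}, applied over $\M_Y$ and over $\M_X$, the limits
\[
 F[C]=(\partial_Xf)[C]\in L^1(\M_X),\qquad G[C]=(\partial_Zg)[C]\in L^1(\M_Y)
\]
exist for $C\in\R$. By the same lemma over $\M_U$, the left side tends to zero, because $H\in L^2(\M_U)$. We obtain
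\begin{equation}\label{eq:functional}
 \beta\bigl(XF[SA]-\tau(SA)f\bigr)+YF[TA]-G[AS]Y-\alpha\bigl(G[AT]-\tau(TA)Yg\bigr)X\in\C X+\C Y.
\end{equation}

To separate the variables, consider any identity
\[
 F_1+YF_2=G_1+G_2X,\qquad F_i\in L^1(\M_X),\quad G_i\in L^1(\M_Y).
\]
Put $Y^\circ=Y-E[Y]$. By freeness, $E_X=E$ on $L^1(\M_Y)$. Applying $E_X[Y^\circ\,\cdot\,]$ and $E_X$ gives
\[
 E[(Y^\circ)^2]F_2=E[Y^\circ G_1]+E[Y^\circ G_2]X,\qquad
 F_1+E[Y]F_2=E[G_1]+E[G_2]X.
\]
If $e$ is the kernel projection of $E[(Y^\circ)^2]$, then $Y^\circ e=0$, and differentiation in $Y$ gives $I\otimes e=0$. So $E[(Y^\circ)^2]$ is invertible in $\widetilde\B$, and $F_1,F_2\in\widetilde\B+\widetilde\B X$. The same argument for the adjoint identity gives $G_1^*,G_2^*\in\widetilde\B+\widetilde\B Y$.

Let $C\in\R$ with $\tau(C)=0$. Apply this separation to \eqref{eq:functional}, absorbing the multiples of $X$ and $Y$ into $F_1$ and $F_2$. The choices $A=T^{-1}C$ and $A=S^{-1}C$ show that $F[C]$ and $XF[C]$ lie in $\widetilde\B+\widetilde\B X$. The choices $A=CT^{-1}$ and $A=CS^{-1}$ show that $G[C]^*$ and $YG[C]^*$ lie in $\widetilde\B+\widetilde\B Y$. By Lemma~\ref{lem:relation}, $F[C]$ and $G[C]$ are scalars.

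Put $F=F[I]$ and $G=G[I]$. For every $C\in\R$, the differences $F[C]-\tau(C)F$ and $G[C]-\tau(C)G$ are then scalars. Hence \eqref{eq:functional} reduces to
\[
 \tau(SA)\bigl(\beta XF-\beta f-GY\bigr)+\tau(TA)\bigl(YF-\alpha GX+\alpha YgX\bigr)\in\C X+\C Y.
\]
Since $S,T$ are linearly independent, each bracket belongs to $\C X+\C Y$. We use this together with $L^1(\M_X)\cap L^1(\M_Y)=L^1(\B)$. The first bracket yields $\gamma_2\in L^1(\B)$ with
\[
 f-XF\in\gamma_2+\C X,\qquad G\in-\beta\gamma_2Z+\C I.
\]
The second, multiplied by $Z$ on the left and by $X^{-1}$ on the right, yields $\gamma_1\in L^1(\B)$ with
\[
 g-ZG\in\gamma_1+\C Z,\qquad F\in-\alpha\gamma_1X+\C I.
\]
Thus, for some scalars $\mu,\mu'$,
\[
 f=\gamma_2+\mu'X-\alpha X\gamma_1X,\qquad g=\gamma_1+\mu Z-\beta Z\gamma_2Z.
\]
As $f,g$ are self-adjoint, we may replace $\gamma_1,\gamma_2,\mu,\mu'$ by their real parts.

The derivation of \eqref{eq:H} from \eqref{eq:fg} was purely algebraic. It now gives
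\[
 H=\gamma_1-\alpha U\gamma_2U+\mu U+(\mu'-\mu)H(X,0).
\]
If $\mu'\ne\mu$, then $H(X,0)\in\M_U$, so $\delta(H(X,0))=0$. But the right side of \eqref{eq:derivative} at $(X,0)$ is $\beta X\otimes S-T\otimes Y\ne0$. Hence $\mu'=\mu$, and \eqref{eq:fg} holds.

Set $\lambda=1-\mu$. Then $X$ and $Y$ satisfy \eqref{eq:fgig} with the parameters in \eqref{eq:input}. Apply Lemma~\ref{lem:positive} to both. The variable with index $|\lambda|$ gives $\gamma_1\in\mathcal P(\B)$, and the variable with index $-|\lambda|$ gives $\gamma_2\in\mathcal P(\B)$.
\end{proof}

\section{Existence and the random matrix limit}

It remains to construct the laws. Put $\tr_N=N^{-1}\Tr$. For positive definite matrices $p_N,q_N$, let $X_N$ have density proportional to
\begin{equation}\label{eq:density}
 (\det x)^{N(\kappa-1)}\exp\{-N\Tr(p_Nx+q_Nx^{-1})\}
\end{equation}
on the cone of complex Hermitian positive definite $N\times N$ matrices. We follow the usual method of identifying limit points through their Schwinger--Dyson equation; see \citet{GMS}.

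\begin{proposition}\label{prop:matrix}
Let $\B=W^*(p,q)$, with $p,q$ positive invertible. Suppose that the deterministic pairs $(p_N,q_N)$ converge to $(p,q)$ in mixed moments, and that their spectra stay in a compact subset of $(0,\infty)$. Then some tracial extension of $\B$ contains an element $X\sim\fGIG_\B(\kappa,p,q)$. Moreover, the mixed moments of $(p_N,q_N,X_N,X_N^{-1})$ converge in probability to those of $(p,q,X,X^{-1})$.
\end{proposition}

\begin{proof}
Let $\mathcal F$ be the $*$-algebra of polynomials in self-adjoint letters $p,q,x,x^{-1}$, with $x$ and $x^{-1}$ inverse to each other. Let $\partial$ be its derivation in $x$, and let $\xi\in\mathcal F$ be the right side of \eqref{eq:fgig}. Evaluating at $(p_N,q_N,X_N)$, put
\[
 \varepsilon_N(P)=\tr_N(\xi P)-(\tr_N\otimes\tr_N)(\partial P),\qquad P\in\mathcal F.
\]
The density \eqref{eq:density} decays faster than any power at the boundary of the cone and at infinity. For any polynomial $\Xi$ in normalized traces of words, integration by parts therefore gives
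\begin{equation}\label{eq:ibp}
 \mathbb E[\varepsilon_N(P)\,\Xi]=N^{-2}\,\mathbb E[\nabla_P\Xi].
\end{equation}
Here $\nabla_P$ is the complex-linear derivative in the direction $P$. It sends $\tr_NQ$ to $\sum\tr_N(Q'PQ'')$, where $\partial Q=\sum Q'\otimes Q''$.

Let $u_k=\tr_NX_N^k$. The spectral bounds give constants $c,C>0$ such that, for $k\ge2$,
\begin{equation}\label{eq:moments}
 c\,u_k\le\varepsilon_N(x^k)+C\Bigl(u_{k-2}+\sum_{j=0}^{k-1}u_ju_{k-1-j}\Bigr).
\end{equation}
The moments of $X_N^{-1}$ satisfy the same inequality, with $-\varepsilon_N(x^{2-k})$ in place of $\varepsilon_N(x^k)$. By \eqref{eq:ibp} with $\Xi=1$, these error terms have mean zero. H\"older's inequality then gives $\mathbb Eu_k\le C_k\bigl(1+(\mathbb Eu_k)^{1-1/k}\bigr)$, and likewise for $X_N^{-1}$. Hence $\mathbb E\tr_NX_N^{\pm k}$ is bounded in $N$. By H\"older's inequality again, all moments of the normalized trace of each word are bounded in $N$. Taking $\Xi=\overline{\varepsilon_N(P)}=\varepsilon_N(P^*)$ in \eqref{eq:ibp}, we get
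\[
 \mathbb E|\varepsilon_N(P)|^2=O(N^{-2}).
\]

The countable family of normalized traces of words is thus tight. Every limit in distribution is almost surely a positive tracial functional $\tau$ on $\mathcal F$ which extends the distribution of $(p,q)$ and satisfies
\[
 \tau(P^*xP)\ge0,\qquad \tau(\xi P)=(\tau\otimes\tau)(\partial P)\qquad(P\in\mathcal F).
\]
For this functional, \eqref{eq:moments} holds without the error term. Comparison with the recursion of the Catalan numbers gives $\tau(x^{\pm k})\le K^k$ for some finite $K$. All generators therefore act boundedly in the GNS representation. There $x$ is positive invertible, and it satisfies \eqref{eq:fgig} because \eqref{eq:conj} is normal in each coefficient. This proves existence. By Theorem~\ref{thm:laws}(i), all limit points equal one deterministic functional, which gives convergence in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laws}(ii)]
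By \eqref{eq:scaling}, we may assume that $q=I$. Approximate the distribution of $p$ by diagonal matrices with entries in its spectrum. Proposition~\ref{prop:matrix} gives $X\sim\fGIG_{W^*(p)}(\kappa,p,I)$. By Lemma~\ref{lem:calculus}(c), its copy in $W^*(p,X)*_{W^*(p)}\B$ has the required law over $\B$.

For scalar $p_N=p$ and $q_N=q$, \citet{Feral} proved that the empirical eigenvalue distribution of \eqref{eq:density} converges almost surely to the usual free GIG law. Comparison with Proposition~\ref{prop:matrix} gives the last assertion.
\end{proof}

\end{document}
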